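\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Work, Depth, and Accuracy in Parallel Solvers\\
for Two-dimensional Upwind Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upwind discretizations of transport lead to sparse triangular systems. Forward
substitution solves them with linear work but polynomial parallel depth, and
reduction-based algebraic multigrid was designed to lower the depth. Here, the
trade-off between work, depth, and accuracy is determined for the first-order
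upwind discretization of $\mathbf b\cdot\nabla u+\sigma u=q$ on a square grid
with $n$ cells, a fixed oblique direction $\mathbf b$, and cellwise absorption
$\sigma\in[0,1]^n$. A solver is any linear algorithm in exact arithmetic, with an
unlimited setup phase that is not counted. For depth $D\ge\log^3n$ and relative
error $0\le\varepsilon\le1/2$, the least possible work is
\[
\Theta\Big(n+n\,\frac{\log\min\{n,\log(n/\varepsilon)\}}{\log D}\Big)
\]
for all $\sigma$ outside a set of measure $e^{-n}$. One reduction V-cycle attains
this bound.

Thus, for typical $\sigma$, an exact solver with linear work has depth
$n^{\Omega(1)}$, and linear work is possible at polylogarithmic depth precisely
when $\log(1/\varepsilon)$ is at most polylogarithmic. The lower bound for exact
solvers extends, on the same grid and for generic $\sigma$, to tensor-product
discontinuous Galerkin methods of any fixed order and to five-point
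diffusion-reaction. The upper bound for exact solvers extends to every
block-triangular matrix with bounded blocks and a planar graph of bounded degree.
\end{abstract}

\section{Introduction}\label{sec:intro}

Transport simulations solve the same sparse linear system for a long sequence of
right-hand sides. With an upwind discretization and no cycles in the mesh, the
matrix is block triangular, and forward substitution (a \emph{sweep}) finds all
$n$ unknowns in $O(n)$ operations. On a two-dimensional grid, however, a sweep
contains a chain of order $\sqrt n$ operations, each waiting for the one before.
Manteuffel, M\"unzenmaier, Ruge, and Southworth \cite{nair} sought a solver that
removes this chain while keeping the operation count linear or close to it. They
proposed reduction-based algebraic multigrid (AMG) with an approximate ideal
restriction (AIR), which has since been developed for large parallel machines
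\cite{hanophy,dp}.

This leaves two basic questions. The first is whether approximation is needed at
all. Exact triangular solves are widely regarded as unscalable \cite{dp}. Yet in
one dimension, cyclic reduction is exact, with linear work and logarithmic depth,
and nothing obvious prevents a clever factorization from doing the same in two.
The second question is whether reduction is the right design, or whether another
algorithm reaches the same accuracy at lower cost. Both questions concern all
algorithms, so convergence theory for one method cannot answer them.

Here, both are answered for steady transport on a square grid, with a fixed
oblique direction and variable absorption. We allow every linear algorithm, in
exact arithmetic and with free setup. For depth $D\ge\log^3n$, relative error
$0\le\varepsilon\le1/2$, and all but an exponentially small fraction of the
absorption fields with values in $[0,1]$, the least work is of order
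\begin{equation}\label{eq:main}
n\Big(1+\frac{\log\ell}{\log D}\Big),\qquad
\ell:=\min\{n,\log(n/\varepsilon)\}.
\end{equation}
An exact solve of polylogarithmic depth therefore needs
$\Omega(n\log n/\log\log n)$ work, whereas error $n^{-100}$ can be reached at such
depth with $O(n)$ work in total. Moreover, \eqref{eq:main} is attained by a
reduction V-cycle with filtered coarse-grid operators. So approximation is both
necessary and sufficient for linear work at polylogarithmic depth, and reduction
is optimal up to a constant factor throughout the stated range.

The difficult part is the lower bound. The matrix has only $n$ free parameters,
and a sweep is an exact algorithm with $O(n)$ coefficients, so counting parameters
proves nothing. We show instead that the entries of the inverse satisfy too few
polynomial relations to come from a small, shallow algorithm. This rests on a
determinant bound for shortest paths in the planar grid, obtained by comparing a
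Coulomb integral in the plane with two on the line.

Section~\ref{sec:background} gives the cost model and discusses earlier work. The
lower bound is derived for exact solvers in Section~\ref{sec:exact} and extended
to finite accuracy in Section~\ref{sec:inexact}. Matching reduction cycles are
constructed in Section~\ref{sec:alg}, including an exact cycle for unstructured
planar meshes. Section~\ref{sec:tradeoff} combines the bounds into the main
result, Theorem~\ref{thm:main}.

\section{Parallel solvers for triangular systems}\label{sec:background}

\subsection{Model problem and cost}\label{sec:model}

Fix $b_1,b_2>0$ with $b_1+b_2=1$, and let $n=N^2$ and $h=1/N$. On the cells
$(i,j)\in\{0,\dots,N-1\}^2$, the upwind discretization of
$\mathbf b\cdot\nabla u+\sigma u$, scaled by $h$, is
\begin{equation}\label{eq:A}
(Au)_{ij}=(1+h\sigma_{ij})u_{ij}-b_1u_{i-1,j}-b_2u_{i,j-1},
\end{equation}
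with $u=0$ outside the grid. Write $G=A^{-1}$ and $x_v=(1+h\sigma_v)^{-1}$. For
cells $v=(i,j)$ and $w=(i',j')$, forward substitution gives
\begin{equation}\label{eq:paths}
G_{vw}=b_1^{\,i-i'}b_2^{\,j-j'}\sum_{\gamma:\,w\to v}\ \prod_{y\in\gamma}x_y ,
\end{equation}
where $\gamma$ runs over the \emph{monotone} paths, whose steps go right or up.
If $\sigma\ge0$, then $G_{vw}$ is bounded by a binomial probability. Each
antidiagonal of the grid then contributes at most one to a row or column sum of
$G$, so that $0\le G_{vw}\le1$ and $\|G\|\le2N$ in the $\ell^2$-norm.

A \emph{solver} is a linear circuit, that is, a directed acyclic graph with $n$
input nodes, $n$ separate output nodes, and real or complex edge weights. Every
node other than an input holds the weighted sum of its predecessors. The
\emph{work} is the number of edges, and the \emph{depth} is the largest number of
edges in a path. If the circuit applies the matrix $B$, it is an
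\emph{$\varepsilon$-solver} when $\|I-BA\|\le\varepsilon$. Define
\[
\W(A,D,\varepsilon):=\text{the least work of an $\varepsilon$-solver of depth at most $D$}.
\]
The graph and its weights may depend on $A$ in any way, which is the meaning of
free setup. Sweeps, sparse factorizations, polynomial preconditioners, and any
fixed number of AMG cycles are all solvers. For $\varepsilon<1$, $B$ is
nonsingular, so $\W\ge n$.

The lower bounds allow a node to have any number of predecessors, so that a
matrix-vector product has depth one. The upper bounds use at most two predecessors
per node, so that a sparse product has depth $O(\log n)$ and work proportional to
its number of nonzeros. Throughout, $n$ is sufficiently large and logarithms are
natural. Positive constants $c,C$ may depend on $\mathbf b$ and, where these
appear, on the polynomial order, block size, and graph degree.

\subsection{Reduction cycles}\label{sec:reduction}

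Split the unknowns into F-points and C-points, and let
$\mathcal K=A_{cc}-A_{cf}A_{ff}^{-1}A_{fc}$. The solution of $Au=q$ is obtained
from
\begin{equation}\label{eq:cycle}
g=q_c-A_{cf}A_{ff}^{-1}q_f,\qquad u_c=\mathcal K^{-1}g,\qquad
u_f=A_{ff}^{-1}(q_f-A_{fc}u_c).
\end{equation}
In the terminology of \cite{nair}, these steps are ideal restriction, a
coarse-grid solve, and exact F-relaxation. A \emph{reduction V-cycle} replaces the
middle step by a recursive call, for $\mathcal K$ or for a sparser approximation
of it. Each level costs two solves with $A_{ff}$ and one product with each of
$A_{cf}$ and $A_{fc}$.

\subsection{Relation to existing results}\label{sec:related}

The familiar lower bounds for parallel sweeps fix the arithmetic and optimize its
schedule \cite{adams,solomonik}. They do not apply to reduction, which changes the
arithmetic. For first-order recurrences and prefix sums, there are trade-offs that
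allow the arithmetic to change \cite{hk,snir}, but they amount to constant factors
in work. Nested dissection gives factors with $O(n\log n)$ nonzeros for planar
problems \cite{george,lrt}, and on the five-point grid this is optimal among
elimination orderings \cite{hmr}. Theorem~\ref{thm:exact} applies to all linear
algorithms of a given depth. To our knowledge, no superlinear bound of this kind
has been published for these grid matrices.

The dimension count in Section~\ref{sec:framework} is due to Shoup and Smolensky
\cite{ss}, who proved an $\Omega(n\log n/\log D)$ bound for polynomial evaluation;
see also \cite{raz,kv}. The task here is to supply its hypothesis for a planar
matrix that has a linear-work sequential solver, and to make the argument tolerate
errors. The paths that we use are the digital line segments that Christ,
P\'alv\"olgyi, and Stojakovi\'c \cite{cps} derive from a total order. Incidence
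matrices of shortest paths, including planar ones, are studied through their
discrepancy in \cite{bodwin}. We need a different property, a minor of size
$\exp(cn\log n)$. Our use of subharmonicity to find it follows Herman
\cite{herman}, and the holomorphic family is modeled on the variation of the Hodge
norm in \cite{forni}. The energy estimates use standard log-gas techniques
\cite{forrester}.

The upper bounds combine known devices: planar separators \cite{lt}, divisions
with small boundaries \cite{fred}, inverted diagonal blocks in the spirit of
\cite{as}, reduction in time \cite{mgrit}, and filtering \cite{nair}. Filtering is
justified by the square-root crosswind spread of upwind schemes (compare
\cite{fr}). Almost-linear-time approximate solvers are known for a much larger
class of nonsymmetric matrices \cite{cohen}. The purpose of Section~\ref{sec:alg}
is to match the lower bound up to a constant factor.

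\section{Lower bounds for exact solvers}\label{sec:exact}

\subsection{Framework}\label{sec:framework}

A \emph{product} $\Pi$ of degree $T$ is a monomial of degree $T$ in the entries of
a matrix. Fix a circuit graph with $s$ edges and depth at most $D\ge2$, and regard
its weights $\omega$ as variables. The entries of $B(\omega)$ are polynomials of
degree at most $D$. For products of degree at most $T$, the polynomials
$\Pi(B(\omega))$ therefore lie in a space of dimension
\[
\binom{DT+s}{s}\le\big(e(1+DT/s)\big)^s .
\]
The right side increases with $s$. Let $c_1,C_1>0$ be given, and suppose that
$T\le C_1\Lambda$ and $s\le\delta\Lambda/\log D$, with $\Lambda>0$ and
$0<\delta\le1$. The logarithm of the right side is then at most
\[
\frac{\delta\Lambda}{\log D}\log\Big(e+\frac{eC_1D\log D}{\delta}\Big)
\le C\delta\log(2/\delta)\,\Lambda .
\]
Hence $\delta$ can be fixed, depending only on $c_1$ and $C_1$, so that
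\begin{equation}\label{eq:count}
\binom{DT+s}{s}\le e^{c_1\Lambda/2}
\qquad\text{whenever } T\le C_1\Lambda,\quad s\le\frac{\delta\Lambda}{\log D}.
\end{equation}

\begin{lemma}[Dimension count]\label{lem:count}
Let $A(\sigma)$ be polynomial in $\sigma$ and generically nonsingular. Suppose
that there are at least $e^{c_1\Lambda}$ products of degree at most $C_1\Lambda$
for which the rational functions $\Pi(A(\sigma)^{-1})$ are linearly independent.
Then, for $\sigma$ outside a proper algebraic set,
$\W(A(\sigma),D,0)>\delta\Lambda/\log D$ for all $D\ge2$.
\end{lemma}
\begin{proof}
Take a graph of depth at most $D$ with at most $\delta\Lambda/\log D$ edges. By
\eqref{eq:count}, a nontrivial linear combination of the products vanishes at
$B(\omega)$ for every $\omega$. The same combination at $A(\sigma)^{-1}$ is a
nonzero rational function, and it vanishes wherever this graph carries an exact
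solver. Apart from isolated nodes, there are finitely many such graphs, over all
$D\ge2$.
\end{proof}

\subsection{A determinant bound}\label{sec:det}

For a permutation $\nu$ of $\{1,\dots,L\}$, define
\[
r(k,t)=\#\{\tau\le t:\ \nu(\tau)\le k\},\qquad
H(z)=\big(z^{r(k,t)}\big)_{0\le k,t\le L},
\]
and let $\Delta_p(z)$ be the largest modulus of a $p\times p$ minor of $H(z)$.
These matrices will be the Fourier symbols of a family of grid paths. We seek one
$\nu$ that gives minors of size $L^{cL}$ at a fixed fraction of the $L$th roots of
unity. Let $L$ be large, and let $p$ be an integer such that
\[
\alpha:=\frac{p+1}{L}\in\Big[\frac18,\frac14\Big].
\qquad\text{Put } z_p:=e^{2\pi\ii\alpha}.
\]

\paragraph{A random permutation.}
For every $m$, the unit square can be divided into $m$ rectangles of area $1/m$
and diameter at most $C/\sqrt m$. Take $m=L$ and choose independent uniform points
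$\zeta_1,\dots,\zeta_L\in\mathbb C$, one in each rectangle. Almost surely, no three
are collinear. Choose $\phi$ independently and uniformly in $[0,2\pi)$, and set
\[
X(\zeta)=2\operatorname{Re}(e^{-\ii\phi}\zeta),\qquad
Y(\zeta)=2\operatorname{Re}(e^{\ii\phi}\zeta),\qquad
X_j=X(\zeta_j),\qquad Y_j=Y(\zeta_j).
\]
The map $\zeta\mapsto(X,Y)$ has Jacobian of modulus $|4\sin2\phi|$. Let $\nu$ send
the rank of $X_j$ to the rank of $Y_j$. This permutation does not depend on $p$.

\paragraph{A holomorphic matrix.}
Fix the points, and write $d_j=\zeta-\zeta_j$ and
$w_\mu(\zeta)=\zeta+\mu\bar\zeta$. For $|\mu|\le1$ and $0\le a,a'<p$, define, with
principal powers,
\[
F_{a,\mu}(\zeta)=w_\mu(\zeta)^a\prod_{j=1}^L|d_j|^{-\alpha}
\Big(1+\mu\frac{\bar d_j}{d_j}\Big)^{-\alpha},\qquad
M_{aa'}(\mu)=\int_{\mathbb C}F_{a,\mu}\,\overline{F_{a',\bar\mu}}\;d^2\zeta .
\]
In this paragraph, $C'$ may depend on $L$ and the points. Since
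$|F_{a,\mu}|=|w_\mu(\zeta)|^a\prod_j|w_\mu(d_j)|^{-\alpha}$ and $a\le\alpha L-2$,
\begin{equation}\label{eq:Fbound}
|F_{a,\mu}(\zeta)|\le C'(1+|w_\mu(\zeta)|)^{-2}
\prod_j\max\{1,|w_\mu(d_j)|^{-\alpha}\}.
\end{equation}
Together with $|w_\mu(\zeta)|\ge(1-|\mu|)|\zeta|$, this shows that $M$ is
holomorphic for $|\mu|<1$.

For $\mu=\rho e^{2\ii\phi}$ with $1/2\le\rho\le1$, we have
$|w_\mu(\zeta)|^2=(1-\rho)^2|\zeta|^2+\rho X(\zeta)^2$. So \eqref{eq:Fbound} gives
$|F_{a,\mu}(\zeta)|\le C'g(X(\zeta))$, where
\[
g(x)=(1+|x|)^{-2}\prod_j\max\{1,|x-X_j|^{-\alpha}\}.
\]
Because no three points are collinear, every sufficiently short interval contains
at most two of the $X_j$, uniformly in $\phi$. As $2\alpha<1$, it follows that
$\int g\le C'$. The same holds for $F_{a',\bar\mu}$, with $Y$ in place of $X$.
Thus $|M_{aa'}(\rho e^{2\ii\phi})|\le C'/|\sin2\phi|$, and
$M(\rho e^{2\ii\phi})\to M(e^{2\ii\phi})$ for almost every $\phi$ as $\rho\to1$.
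The function $\log|\det M|$ is subharmonic and has an integrable majorant on these
circles. Fatou's lemma now gives
\begin{equation}\label{eq:sub}
\log|\det M(0)|\le\E_\phi\log|\det M(e^{2\ii\phi})|.
\end{equation}

\paragraph{Boundary values.}
Let $\mu=e^{2\ii\phi}$, with $\sin2\phi\ne0$. Then $w_\mu=e^{\ii\phi}X$ and
$w_{\bar\mu}=e^{-\ii\phi}Y$. For almost every $\zeta$, the numbers
\[
1+\mu\bar d_j/d_j=e^{\ii\phi}X(d_j)/d_j,\qquad
1+\bar\mu\bar d_j/d_j=e^{-\ii\phi}Y(d_j)/d_j
\]
have arguments $\theta_j,\theta_j'\in(-\pi/2,\pi/2)$. The difference
$\theta_j-\theta_j'$ is therefore the principal argument of
$e^{2\ii\phi}\operatorname{sign}(X(d_j)Y(d_j))$. It takes one of two values, which
depend only on $\phi$ and differ by $\pi$.

Suppose that $t$ of the $X_j$ lie below $X(\zeta)$ and $k$ of the $Y_j$ lie below
$Y(\zeta)$. The sign is then negative for exactly $t+k-2r(k,t)$ indices. Hence the
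phase $\prod_je^{-\ii\alpha(\theta_j-\theta_j')}$ in the integrand equals
\[
e^{\mp\ii\pi\alpha(t+k)}\,z_p^{\pm r(k,t)}
\]
times a constant of modulus one, with the signs depending only on $\phi$. Let
$I_0,\dots,I_L$ be the successive intervals into which the $X_j$ divide
$\mathbb R$. Put
\[
\Theta_X(t,a)=\int_{I_t}x^a\prod_j|x-X_j|^{-\alpha}\,dx ,
\]
and define $\Theta_Y$ in the same way. Changing variables to $(X,Y)$ shows that
\[
M(\mu)=|4\sin2\phi|^{-1}\,U_1\Theta_X^TU_2\,H(z_p^{\pm1})^T\,U_3\Theta_YU_4,
\]
with diagonal unitary matrices $U_i$.

To express both sides of \eqref{eq:sub}, put charge $1$ at $y_1,\dots,y_p$ and
charge $-\alpha$ at $\xi_1,\dots,\xi_L$. Label all $p+L$ charges by $\chi_a$ and
their positions by $P_a$. Then $\sum\chi_a=-1$ and $\sum\chi_a^2=p+\alpha^2L$.
Define
\begin{gather*}
\mathcal E(y,\xi)=\sum_{a<a'}\chi_a\chi_{a'}\log|P_a-P_{a'}|,\qquad
V(\xi)=\alpha^2\sum_{j<j'}\log|\xi_j-\xi_{j'}|,\\
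Z_{\mathbb C}(\xi)=\frac1{p!}\int_{\mathbb C^p}e^{2\mathcal E(y,\xi)}dy,\qquad
Z_{\mathbb R}(\xi)=\frac1{p!}\int_{\mathbb R^p}e^{\mathcal E(y,\xi)}dy .
\end{gather*}
As arguments of these functions, $\zeta$, $X$, and $Y$ denote the tuples
$(\zeta_j)$, $(X_j)$, and $(Y_j)$. The integral form of the Cauchy--Binet formula
and the Vandermonde determinant give
$\det M(0)=e^{-2V(\zeta)}Z_{\mathbb C}(\zeta)$. Each $p\times p$ minor of
$\Theta_X$ is the integral of a weighted Vandermonde determinant over a product of
distinct intervals. The moduli of these minors therefore sum to at most
$e^{-V(X)}Z_{\mathbb R}(X)$. By Cauchy--Binet,
\[
|\det M(e^{2\ii\phi})|\le|4\sin2\phi|^{-p}\,\Delta_p(z_p)\,
e^{-V(X)-V(Y)}Z_{\mathbb R}(X)Z_{\mathbb R}(Y).
\]
The mean of $\log|2\cos\phi|$ is zero. Consequently,
$\E_\phi V(X)=\E_\phi V(Y)=V(\zeta)$ and $\E_\phi\log|4\sin2\phi|>0$. Also, $X$ and
$Y$ have the same law. Averaging \eqref{eq:sub} over the points yields
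\begin{equation}\label{eq:compare}
\E\log\Delta_p(z_p)\ge\E\log Z_{\mathbb C}(\zeta)-2\,\E\log Z_{\mathbb R}(X).
\end{equation}
Both terms are now estimated in terms of $\beta:=\frac12(p-\alpha^2L)\log L$.

\paragraph{The integral in the plane.}
Divide the unit square into $p$ rectangles as above, and let $y_1,\dots,y_p$ be
independent uniform points, one in each. Symmetry of the integrand and Jensen's
inequality give
\[
\log Z_{\mathbb C}(\zeta)\ge-p\log p+2\,\E_y\mathcal E(y,\zeta).
\]
Let $\lambda_a$ be the law of $P_a$, and write
$I(\lambda)=\iint\log|\xi-\xi'|\,d\lambda(\xi)\,d\lambda(\xi')$. By independence,
\[
2\,\E\mathcal E=I\Big(\sum_a\chi_a\lambda_a\Big)-\sum_a\chi_a^2I(\lambda_a).
\]
The measure $\sum_a\chi_a\lambda_a$ is minus the area measure on the square, so the
first term is an absolute constant. Each $I(\lambda_a)$ is at most the logarithm of
the diameter of its rectangle. Thus
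$2\,\E\mathcal E\ge\frac12p\log p+\frac12\alpha^2L\log L-CL$, and
\begin{equation}\label{eq:ZC}
\E\log Z_{\mathbb C}(\zeta)\ge-\beta-CL .
\end{equation}

\paragraph{The integral on the line.}
Map $\mathbb R$ to the unit circle by $\hat x=(x-\ii)/(x+\ii)$, so that
$2|x-x'|=|\hat x-\hat x'|(1+x^2)^{1/2}(1+x'^2)^{1/2}$. The total charge is $-1$ and
$|X_j|\le3$, which gives
\[
\mathcal E(y,X)\le\sum_{a<a'}\chi_a\chi_{a'}\log|\hat P_a-\hat P_{a'}|
-\sum_{i=1}^p\log(1+y_i^2)+CL .
\]
Introduce the kernel
$\kappa(\hat x,\hat x')=\frac12\log(|\hat x-\hat x'|^2+L^{-2})$. If
$\rho\in(1/2,1)$ solves $(1-\rho)^2=\rho L^{-2}$, then
\[
\kappa(e^{\ii\theta},e^{\ii\theta'})=-\tfrac12\log\rho
-\sum_{m\ge1}\frac{\rho^m}{m}\cos m(\theta-\theta').
\]
Each cosine kernel is positive semidefinite, so
$\sum_{a,a'}\chi_a\chi_{a'}\kappa(\hat P_a,\hat P_{a'})\le1$. On the diagonal,
$\kappa=-\log L$. The sum over $a<a'$ is therefore at most
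$\frac12+\frac12(p+\alpha^2L)\log L$.

For charges of the same sign, replacing the logarithm by $\kappa$ increases the
energy. For charges of opposite sign, we keep the exact correction. This gives
\[
e^{\mathcal E(y,X)}\le e^{CL}L^{(p+\alpha^2L)/2}\prod_{i=1}^p\frac{U(y_i)}{1+y_i^2},
\qquad
U(y)=\prod_j\Big(1+\frac1{L^2|\hat y-\hat X_j|^2}\Big)^{\alpha/2}.
\]
For fixed $\phi$, the $X_j$ are independent. The sum of their laws is $L$ times a
projection of area measure on the square, so it has density at most $CL$ on
$[-3,3]$. The sum of the laws of the $\hat X_j$ then has density at most $CL$ with
respect to arclength. Using $1+t\le e^t$ and $\alpha\le1/4$,
\[
\log\E\,U(y)\le CL\int_{\mathbb R}
\Big[\Big(1+\frac{C}{L^2\theta^2}\Big)^{1/8}-1\Big]d\theta\le C ,
\]
uniformly in $y$. By Jensen's inequality, $\E\log\int U(y)(1+y^2)^{-1}dy\le C$.
Since $\log p!\ge p\log L-CL$, it follows that
\begin{equation}\label{eq:ZR}
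\E\log Z_{\mathbb R}(X)\le-\beta+CL .
\end{equation}

These estimates combine as follows.

\begin{lemma}[Large minor]\label{lem:minor}
There are $c_1>0$ and $L_0$ such that, for every $L\ge L_0$, some permutation
$\nu$ has the following property. Let $\mathcal H$ be the zero-one matrix with rows
$(k,a)$ and columns $(t,j)$ in $\{0,\dots,L\}\times\mathbb Z_L$ whose entry is one
when $j\equiv a+r(k,t)\pmod L$. Then $\mathcal H$ has a minor of modulus at least
$\exp(c_1L^2\log L)$.
\end{lemma}
\begin{proof}
By \eqref{eq:compare}, \eqref{eq:ZC}, and \eqref{eq:ZR},
\[
\E\log\Delta_p(z_p)\ge\beta-CL\ge\tfrac12\alpha(1-\alpha)L\log L-CL .
\]
There are at least $L/9$ admissible values of $p$, so some $\nu$ satisfies
$\sum_p\log\Delta_p(z_p)\ge cL^2\log L$. The Fourier transform on $\mathbb Z_L$
makes $\mathcal H$ unitarily equivalent to the direct sum of $H(z)$ over $z^L=1$.
For any matrix $S$, $\det(I+S^*S)$ is the sum of the squared moduli of all minors
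of $S$, including the empty minor $1$. Hence
$\det(I+\mathcal H^T\mathcal H)\ge\prod_p\Delta_p(z_p)^2$. The result follows
because $\mathcal H$ has at most $4^{L(L+1)}$ minors.
\end{proof}

\subsection{Independent products}\label{sec:products}

Fix $\nu$ from Lemma~\ref{lem:minor}, and consider the \emph{tile} of cells
$\{0,\dots,2L\}^2$. Give the cell $(i,j)$ the time $t=i+j-L$. For $0\le k\le L$ and
$0\le a<L$, let $\gamma_{k,a}$ be the monotone path that has height $j=a+r(k,t)$ at
times $t=0,\dots,L$. It lies in the tile, and its step $t$ goes up exactly when
$\nu(t)\le k$. A \emph{segment} is a nonempty run of consecutive cells on one of
these paths.

Set $\nu(t)=0$ for $t\notin\{1,\dots,L\}$, and assign to $x_{ij}$ the integer
weight $j(\nu(t)-\nu(t+1))$, of modulus at most $2L^2$. The weight of a monomial is
the sum of the weights of its factors. By summation by parts, a monotone path from
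time $t_0$ to time $t_1$, with heights $j_t$, has weight
\[
\sum_{t=t_0+1}^{t_1}\nu(t)(j_t-j_{t-1})+j_{t_0}\nu(t_0)-j_{t_1}\nu(t_1+1).
\]
For given endpoints with $0\le t_0\le t_1\le L$, this is minimized by exactly one
path, the one that takes its upward steps at the smallest available values of
$\nu$. Every segment has this property. By \eqref{eq:paths}, if a segment runs from
$w$ to $v$, its monomial is the unique lightest monomial of $G_{vw}$. A multiset of
segments thus defines a product $\Pi$, and the unique lightest monomial of $\Pi(G)$
records how often each cell is covered.

It remains to find many small multisets with different coverings. Take the minor
from Lemma~\ref{lem:minor}, with column set $S$ and order $m\le L(L+1)$. Define the
\emph{load} of a cell to be the unit vector of $\mathbb Z^S$ with index
$(t,j\bmod L)$, or zero if this index is not in $S$. Loads of segments and
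multisets are defined by addition. The rows of the minor are then the loads of $m$
paths $\gamma_{k,a}$. The half-open parallelepiped that they span contains at least
$\exp(c_1L^2\log L)$ integer points.

Each of these points is the load of $O(m\log L)$ segments, by the following
rounding procedure. Begin with its representation by at most $m$ segments with
coefficients in $[0,1)$. Split each segment with more than one cell into two nearly
equal parts. The sum of the coefficients is now at most $2m$. Among nonnegative
representations of the same vector by the new segments, minimize this sum. This
linear program has $m$ equality constraints, so it has a minimizer with at most $m$
nonzero coefficients. Set aside their integer parts, which use at most $2m$
segments, and repeat with the fractional parts. After $\lceil\log_2(L+1)\rceil$
rounds, only single cells remain. The remaining vector is integral, because the
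original point and everything set aside are integral. Its entries are nonnegative
and sum to at most $m$, so it is the load of at most $m$ single cells.

\begin{lemma}[Independent products]\label{lem:products}
For $L\ge L_0$, there are $\lceil\exp(c_1L^2\log L)\rceil$ products $\Pi$ of degree
at most $C_1L^2\log L$, with factors indexed by the endpoints of segments, whose
lightest monomials are distinct. The polynomials $\Pi(G)$ involve only the
variables of the tile and are linearly independent.
\end{lemma}
\begin{proof}
Use one multiset for each integer point above. Different loads imply different
lightest monomials. A monotone path between two cells of the tile stays in the
tile. In a nontrivial linear combination, choose a participating product whose
lightest monomial has least weight. That monomial occurs in no other participating
product, so the combination is nonzero.
\end{proof}

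\begin{theorem}[Exact solvers]\label{thm:exact}
On the $N\times N$ grid, with one value of $\sigma$ per cell, let $A(\sigma)$ be
\begin{enumerate}
\item[(i)] the upwind matrix \eqref{eq:A};
\item[(ii)] the upwind discontinuous Galerkin matrix for the same equation, with
tensor-product elements of a fixed degree, in the Legendre basis; or
\item[(iii)] the five-point matrix for $-\Delta u+\sigma u$ with Dirichlet
conditions.
\end{enumerate}
For $\sigma$ outside a proper algebraic set, and for all $D\ge2$,
\[
\W(A(\sigma),D,0)\ge c\,\frac{n\log n}{\log D}.
\]
\end{theorem}
\begin{proof}
For (i), apply Lemmas~\ref{lem:count} and~\ref{lem:products} with
$L=\lfloor(N-1)/2\rfloor$ and $\Lambda=L^2\log L$.

Power series are linearly independent if their homogeneous parts of lowest degree
are. In the other cases, it is therefore enough to find, for each segment, an entry
of the inverse whose lowest part is a nonzero multiple of \eqref{eq:paths}. For
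(iii), scale by $h^2$ and take $x_v=(4+h^2\sigma_v)^{-1}$. Entries of the inverse
are sums over walks, and the shortest walks between the endpoints of a segment are
the monotone paths.

For (ii), let $\mathbf e_0$ and $\mathbf e_1$ hold the values at $0$ and $1$ of the
orthonormal Legendre polynomials on $[0,1]$ of degrees $0,\dots,k$, and put
$E=\mathbf e_0\mathbf e_1^T$. After scaling, the diagonal blocks are
$h\sigma_vI+A_0$ for a fixed $A_0$, and the upwind blocks are $-b_1E\otimes I$ and
$-b_2I\otimes E$. The upwind blocks commute. With $x_v=(h\sigma_v)^{-1}$, the
lowest part of block $(v,w)$ of the inverse is thus \eqref{eq:paths} times
$E^{i-i'}\otimes E^{j-j'}$. The first diagonal entry of this matrix is nonzero,
because $\mathbf e_0$ and $\mathbf e_1$ have first entry one and
$\mathbf e_1^T\mathbf e_0=(-1)^k(k+1)$.
\end{proof}

\begin{remark}[Nonlinear algorithms]
Nonlinear operations, such as those in Krylov acceleration, do not help an exact
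solver. Suppose that an algorithm returns $A^{-1}q$ for all $q$, using at most $s$
arithmetic operations, square roots, and sign tests, in depth $D$. One of its
finitely many execution paths is followed on an open set. On a smaller open set,
each square root has an argument that is positive or identically zero.
Differentiating every operation at a point of this set gives a linear circuit for
$A^{-1}$ with work at most $2s+n$ and depth at most $D+1$.
\end{remark}

\section{The inexact case}\label{sec:inexact}

Return to \eqref{eq:A}, and let $\sigma$ be uniform on $[0,1]^n$. The $x_v$ are
then independent, lie in $[0,1]$, and have densities at most $4N$. The plan is to
find, for each small circuit graph, a polynomial $Q(x)$ that is very small whenever
the graph carries an accurate solver, but is rarely that small.

Let $L\ge L_0$ and $2L+1\le N$. We increase the constant $L_0$ as needed, and in
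particular assume that $C_1L^2\log L\le L^3$. The grid contains
$J=\lfloor N/(2L+1)\rfloor^2\ge n/(36L^2)$ disjoint tiles. Multiply together one
product from Lemma~\ref{lem:products} for each tile. With $\Lambda=JL^2\log L$,
this gives at least $e^{c_1\Lambda}$ products $\Pi$ of degree at most
$C_1\Lambda\le JL^3$. Consider any combination
\begin{equation}\label{eq:Q}
Q(x)=\sum_\Pi a_\Pi\,\Pi(G(x)),\qquad\sum_\Pi|a_\Pi|=1 .
\end{equation}
By \eqref{eq:paths}, it has degree at most $L^3$ in each variable.

\paragraph{One coefficient of $Q$ is not too small.}
For a single tile, let $S$ be the square matrix whose column $\Pi$ lists the
coefficients in $\Pi(G)$ of the lightest monomials of all the products. By
\eqref{eq:paths}, $S$ is nonnegative, its column sums are at most one, and its
diagonal entries are at least $\min\{b_1,b_2\}^{L^4}$. An off-diagonal entry is
nonzero only if its row has strictly larger weight than its column. These weights
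are integers of modulus at most $4L^6$. After diagonal scaling, the Neumann series
for $S^{-1}$ thus has at most $8L^6+1$ terms, and $\|S^{-1}\|_1\le\exp(CL^{10})$.
The entries of $S^{\otimes J}a$ are coefficients of $Q$, and there are at most
$\exp(CJL^3)$ of them. Hence some coefficient of $Q$ has modulus at least
$\exp(-CJL^{10})$.

\paragraph{$Q$ is rarely small.}
Put $\theta=1/(2L^3)$. If $f(x)=a_0\prod_{i=1}^m(x-r_i)$ with $m\le L^3$, every
coefficient $f_k$ of $f$ satisfies $|f_k|\le|a_0|\prod_i(1+|r_i|)$. H\"older's
inequality and the density bound give
\[
\E\Big(\frac{|f_k|}{|f(x_v)|}\Big)^\theta\le
\prod_{i=1}^m\Big[\E\Big(\frac{1+|r_i|}{|x_v-r_i|}\Big)^{1/2}\Big]^{2\theta}\le CN .
\]
Apply this to one variable of $Q$ at a time, selecting the exponent of the
coefficient found above. The result is
\begin{equation}\label{eq:moment}
\E|Q|^{-\theta}\le(CN)^n\exp(C\theta JL^{10}).
\end{equation}

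\paragraph{An accurate solver makes $Q$ small.}
Fix a circuit graph of depth at most $D$ with $s\le\delta\Lambda/\log D$ edges.
Introduce a variable $e_{vw}$ for each pair of cells in a common tile. There are at
most $J(2L+1)^4$ such variables, so the number of monomials in them of degree less
than $J$ is at most $(CL^4)^J<\exp(c_1\Lambda/2)$. Expand each $\Pi(B(\omega)+e)$,
and keep only the terms of degree less than $J$ in $e$. By \eqref{eq:count}, these
truncations lie in a space of dimension less than $\exp(c_1\Lambda)$. We can
therefore choose the coefficients in \eqref{eq:Q}, depending only on the graph, so
that the truncations cancel identically.

Suppose that this graph carries an $\varepsilon$-solver $B$ for $A(\sigma)$, and
that $\eta:=2N\varepsilon\le1$. The entries of $e=G-B=(I-BA)G$ have modulus at most
$\eta$, and those of $B$ have modulus at most two. Each product expands into at
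most $2^{JL^3}$ terms, and every surviving term has at least $J$ factors from $e$.
Thus
\begin{equation}\label{eq:small}
|Q(x)|\le4^{JL^3}\eta^J .
\end{equation}
Comparing this with \eqref{eq:moment} gives the lower bound at finite accuracy.

\begin{theorem}[Inexact solvers]\label{thm:inexact}
Let $A(\sigma)$ be given by \eqref{eq:A}, let $D\ge\log n$ and
$0\le\varepsilon\le1/2$, and let $\ell$ be as in \eqref{eq:main}. For all
$\sigma\in[0,1]^n$ outside a set of measure at most $e^{-n}$,
\[
\W(A(\sigma),D,\varepsilon)\ge c\,n\Big(1+\frac{\log\ell}{\log D}\Big).
\]
\end{theorem}
\begin{proof}
Since $\W\ge n$, only the second term needs proof, and we may assume that
$\ell>D^5\ge\log^5n$. Theorem~\ref{thm:exact} covers $\varepsilon=0$. Otherwise,
take $L=\lfloor\ell^{1/24}\rfloor$. For large $n$, we have $L\ge L_0$ and
$2L+1\le N$, and
\[
\log(1/\eta)\ge\ell-2\log n\ge L^{11}\log^2n .
\]
By \eqref{eq:moment} and Markov's inequality, \eqref{eq:small} has probability at
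most
\[
(CN)^n\big(e^{CL^{10}}\eta\big)^{\theta J}
\le\exp\big(Cn\log n-c\,nL^6\log^2n\big).
\]
The graphs in question have at most $n\log n$ edges. After isolated inner nodes are
deleted, there are at most $\exp(Cn\log^2n)$ of them. Summing over the graphs gives
probability at most $e^{-n}$. Outside this event,
$\W>\delta JL^2\log L/\log D\ge c\,n\log\ell/\log D$.
\end{proof}

\section{Algorithms}\label{sec:alg}

Both cycles below spend $O(n)$ work per level and use the available depth to
coarsen aggressively. This reduces the number of levels to $O(1+\log n/\log D)$.
In the second cycle, filtering makes the cost of the coarser levels decay
geometrically.

\subsection{Exact reduction on planar meshes}\label{sec:planar}

Let $A$ be nonsingular and block triangular, with $n$ diagonal blocks of bounded
size. Assume that its undirected block graph is planar, with degree at most $d$.
This includes upwind discontinuous Galerkin discretizations of fixed order on any
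conforming triangular or quadrilateral mesh in the plane, for any velocity field
that produces no cycles among the elements.

The separator theorem \cite{lt} states that one can remove $O(\sqrt m)$ vertices
from a planar graph with $m$ vertices so that each remaining component has at most
$2/3$ of any given nonnegative vertex weight. After a bounded number of
applications, at most $C_0\sqrt m$ vertices have been removed, and each component
has at most $1/4$ of each of two given weights. We take $C_0\ge1$.

Let $4^{\lambda-1}<n\le4^\lambda$ and $K=4dC_0$. We construct vertex sets
$\emptyset=\Cs_\lambda\subset\Cs_{\lambda-1}\subset\dots\subset\Cs_0$. A component
of the complement of $\Cs_j$ is called a \emph{$j$-component}. Each will have at
most $4^j$ vertices and at most $K2^j$ edges to $\Cs_j$. To pass from $j$ to $j-1$,
separate every component that violates one of the next two bounds. Give each vertex
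the weights one and its number of edges to $\Cs_j$. The resulting components have
at most $4^{j-1}$ vertices and at most $K2^j/4+dC_02^j=K2^{j-1}$ outgoing edges, as
required.

To count C-points, let $U$ be a $j$-component, or the whole graph when $j=\lambda$.
For $i\le j$, put $a_i=|\Cs_i\cap U|+K2^j/d$. The $i$-components in $U$ have at most
$da_i$ outgoing edges in total. At most $4^{j-i+1}$ of them are separated because of
their size, and at most $da_i/(K2^{i-1})$ because of their edges. Each separation
adds at most $C_02^i$ vertices, so
\[
a_{i-1}\le\tfrac32a_i+4C_04^j2^{-i},\qquad a_j=4C_02^j .
\]
By induction, $a_i\le8C_04^j2^{-i}$. Hence
\begin{equation}\label{eq:cpoints}
|\Cs_i\cap U|\le8C_04^j2^{-i},\qquad|\Cs_i|\le Cn2^{-i}.
\end{equation}
Finally, enlarge $\Cs_0$ to the set of all vertices, which preserves
\eqref{eq:cpoints}, and set $\Cs_j=\emptyset$ for $j>\lambda$.

\begin{theorem}[Exact cycle]\label{thm:planar}
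For every nonsingular block-triangular $A$ with $n$ blocks of bounded size and a
planar block graph of bounded degree, and every $D\ge\log^3n$, there is an exact
reduction V-cycle with depth at most $D$ and work $O(n+n\log n/\log D)$.
\end{theorem}
\begin{proof}
The Schur complement $A^{(j)}$ of $A$ on $\Cs_j$ is block triangular. It couples two
distinct vertices only if they are adjacent or border a common $j$-component. It
therefore has $O(n+K2^j\,d|\Cs_j|)=O(n)$ nonzeros.

Let $a=\lfloor\frac14\log_4D\rfloor$, and use the levels $j=0,a,2a,\dots$, with
F-points $\Cs_j\setminus\Cs_{j+a}$. The matrix $A^{(j)}_{ff}$ decouples over the
components of the complement of $\Cs_{j+a}$. By \eqref{eq:cpoints}, each contains
$O(4^a2^j)$ F-points. List these in triangular order and divide them into $O(4^a)$
consecutive groups of at most $2^j$ points. During setup, invert the diagonal block
of each group. Together, these inverses have $O(2^j|\Cs_j|)=O(n)$ entries.

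Forward substitution by groups, in all components at once, now solves with
$A^{(j)}_{ff}$ using $O(4^a)$ successive sparse products and $O(n)$ work in total.
There are $O(1+\log n/a)$ levels in \eqref{eq:cycle}. The depth is
$O(4^a\log^2n)=O(D^{11/12})$, which is at most $D$ for large $n$.
\end{proof}

\subsection{Filtering}\label{sec:filter}

For \eqref{eq:A}, scale the rows to unit diagonal and group the unknowns by
antidiagonals $t=i+j$. The system takes the form $u_t=\Phi_tu_{t-1}+f_t$. Fix an
integer $k\ge2$, and on level $m$ keep the antidiagonals divisible by $T=k^m$. The
coarsest level contains only $t=0$. The exact operator on level $m$ is unit block
bidiagonal, with couplings $\Phi_t\Phi_{t-1}\cdots\Phi_{t-T+1}$.

An entry of such a coupling with vertical displacement $y$ lies between zero and
$\binom Ty b_2^yb_1^{T-y}$. Set $\tau=\log(n/\varepsilon)$, and on each level drop
the entries of the exact couplings for which
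\[
|y-b_2T|>\sqrt{T\tau}.
\]
Nothing is dropped on the finest level, or when $\varepsilon=0$. By Hoeffding's
inequality \cite{hoeffding}, the binomial probabilities in this range sum to at most
$2e^{-2\tau}$. The dropped part of a coupling therefore has row and column sums, and
hence norm, at most $2e^{-2\tau}$. The exact and filtered couplings both have norm at
most one.

\begin{theorem}[Filtered cycle]\label{thm:filter}
Let $A$ be given by \eqref{eq:A}, with any $\sigma\in[0,1]^n$, and let
$D\ge\log^3n$ and $0\le\varepsilon\le1/2$. With $k=\lfloor D^{1/4}\rfloor$, one
reduction V-cycle with the filtered operators is an $\varepsilon$-solver of depth at
most $D$ and work $O(n+n\log\ell/\log D)$.
\end{theorem}
\begin{proof}
Each F-solve takes at most $k$ steps of block forward substitution, so the depth is
$O(k\log^2n)\le D$. A level with spacing $T$ has at most $2N/T$ couplings. Each has
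at most $N$ rows, with $O(\min\{T,\sqrt{T\tau}\})$ nonzeros per row. The work on this
level is $O(n\min\{1,\sqrt{\tau/T}\})$. Summing over $T=k^m\le2N$ gives the stated
bound.

Consider block $(t,t')$, with $t>t'$, of the matrix that the cycle applies to $f$.
We claim that it is a product of filtered couplings whose intervals partition
$(t',t]$. If $[t',t]$ contains no coarse antidiagonal, only the final F-solve
contributes. Otherwise, restriction carries the data to the first coarse antidiagonal
in $[t',t]$, the coarse cycle carries it to the last, and the F-solve carries it to
$t$. The claim follows by induction on the levels. The blocks with $t\le t'$ are
exact.

There are at most $2N$ factors, so each block differs from the exact one by at most
$4Ne^{-2\tau}$ in norm. Since the row scaling has norm at most one,
$\|G-B\|\le8ne^{-2\tau}$. Finally, $\|A\|\le3$ gives
$\|I-BA\|\le24\varepsilon^2/n\le\varepsilon$.
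\end{proof}

\section{The trade-off}\label{sec:tradeoff}

The bounds of the last two sections agree up to a constant factor.

\begin{theorem}[Work, depth, and accuracy]\label{thm:main}
Let $A(\sigma)$ be the upwind matrix \eqref{eq:A}, with $b_1,b_2>0$ fixed and $n$
large. Let $D\ge\log^3n$, $0\le\varepsilon\le1/2$, and
$\ell=\min\{n,\log(n/\varepsilon)\}$. Then
\[
c\,n\Big(1+\frac{\log\ell}{\log D}\Big)\le\W(A(\sigma),D,\varepsilon)
\le C\,n\Big(1+\frac{\log\ell}{\log D}\Big).
\]
The upper bound holds for every $\sigma\in[0,1]^n$ and is attained by a reduction
V-cycle. The lower bound holds outside a set of measure at most $e^{-n}$, and outside
a set of measure zero when $\varepsilon=0$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:exact}, \ref{thm:inexact}, and~\ref{thm:filter} with
$\W\ge n$.
\end{proof}

In particular, for almost every $\sigma$, an exact solver with work $Kn$ has depth at
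least $n^{c/K}$, for any fixed $K$. Theorems~\ref{thm:exact} and~\ref{thm:planar} also
show that, for $D\ge\log^3n$, the worst-case cost of an exact solve over the planar
matrices of Section~\ref{sec:planar} is $\Theta(n+n\log n/\log D)$. This cost is
attained by generic discontinuous Galerkin matrices of each fixed order on the square
grid.

The result can also be read as a weak-scaling law. Suppose that each of $P$
processors evaluates one node with at most two predecessors per step, and that
communication is free.

\begin{corollary}[Weak scaling]
Let $m=n/P\ge\log^3n$. For almost every $\sigma\in[0,1]^n$, the least number of steps
for an exact solve with \eqref{eq:A} is
\[
\Theta\Big(m\Big(1+\frac{\log P}{\log m}\Big)\Big).
\]
\end{corollary}
\begin{proof}
The stated quantity equals $m\log n/\log m$. A schedule with $T$ steps has depth at
most $T$ and work at most $2PT$, so Theorem~\ref{thm:exact} gives
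$T\log T\ge c\,m\log n$. This proves the lower bound when $T\le m^2$, and otherwise
$T\ge m\log n$. For the upper bound, use Theorem~\ref{thm:planar} with $D=m$.
Evaluating a circuit layer by layer takes at most its work divided by $P$, plus its
depth \cite{brent}.
\end{proof}

Thus, for exact solves, growth in $\log P$ multiplies the work per processor, even
when communication costs nothing.

\section{Conclusions}\label{sec:conclusions}

For two-dimensional upwind transport with a fixed oblique direction and typical
absorption, the least work of a linear solver has been determined at every accuracy
$\varepsilon\le1/2$ and every depth $D\ge\log^3n$. No amount of setup produces an
exact solver with linear work and subpolynomial depth. A reduction cycle with filtered
coarse-grid operators reaches any fixed polynomial accuracy with linear work and
polylogarithmic depth, and it remains optimal as the accuracy increases to an exact
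solve. This gives a complexity-theoretic reason for the two ingredients of
\cite{nair}, reduction and approximation, although the coarsening and filtering rules
used here differ from theirs.

The bounds count arithmetic in the solve phase, and do not address setup,
communication, or rounding. The lower bounds leave room for special coefficients, such
as constants. The sharp trade-off in three dimensions is not determined here.

\end{document}
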